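# SHARP MODEL ERROR FACTORS FOR LINEAR IDENTIFICATION OF NONLINEAR AND TIME-VARYING SYSTEMS WITH FINITE INCREMENTAL GAIN

Claude

*Autonomous unpublished manuscript*

Abstract: A linear model is fitted by Bayes' rule to a causal system that may be nonlinear and time-varying but has finite incremental $\ell_2$ gain. The input is iid with mean zero and finite fourth moment. The noise is independent of the input and has bounded second moments. The prior is a tapered Gaussian prior on impulse responses of slowly growing length. It is proved that the error of the posterior mean, in incremental gain, is asymptotically at most $1+\kappa$ times that of the best linear time-invariant model, where $\kappa$ is the $L_2$ norm of the Stein kernel of the standardized input law. This factor is sharp for every such law. It equals 2 for Gaussian inputs, is larger for all others, and is infinite for inputs with finitely many levels. Under Gaussian noise, no experiment and estimator have a uniform guarantee better than 2. For set membership identification of a long finite impulse response with a gain-bounded perturbation, the corresponding limiting factor is 3, and any bounded factor requires input energy exponential in the model length.

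Keywords: Model error, Non-parametric identification, Nonlinear systems, Decision theory, Set membership identification

## 1. INTRODUCTION

Robust control design starts from a linear nominal model and a bound on the gain of whatever that model leaves out. The omitted part is seldom linear and time-invariant (LTI). Established ways of obtaining such a description from data, among them set membership identification (SM), are compared in Reinelt *et al.* (2002). McVinish *et al.* (2006) proposed a Bayesian alternative, in which a posterior is formed on impulse responses and the nominal model minimizes posterior expected loss. They analysed it for LTI systems and asked how it behaves when the true system is nonlinear or time-varying.

Under standard conditions, a linear estimate of a time-invariant nonlinear system converges to the best linear approximation in mean square (Ljung, 2001; Schoukens *et al.*, 2016). Robust control measures error by an induced gain, and the best model in that sense is a different object (Eker and Nikolaou, 2002; Mäkilä and Partington, 2003; Schweickhardt and Allgöwer, 2009). Enqvist (2005) showed that a small nonlinearity can move the mean square approximation a long way, and that Gaussian inputs are better behaved. Recent finite sample results concern the linear part of a perturbed state space model (Sarker *et al.*, 2023; Xin *et al.*, 2023). These works do not appear to determine how much worse the identified model can be than the best model for robust control.

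This paper determines that ratio. The only structural assumptions on the system are causality and finite incremental gain; in particular, fading memory is not required. For iid inputs with finite fourth moment, independent noise with bounded second moments, and the prior of Section 3.1, the exact asymptotic factor is

$$1+\sqrt{1+\mathsf S^2},$$

where $\mathsf S$ is the Stein discrepancy of the standardized input law from the normal law (Theorems 2 and 4). Gaussian inputs give the factor 2, which is minimax among all experiments and estimators (Theorem 7). With iid binary inputs no estimator has a bounded factor unless the record is exponentially long in the system memory (Theorem 8). Section 4 shows that the limiting factor for SM with an LTI nominal model is 3.

## 2. PRELIMINARIES

Signals are real sequences that vanish for $t\le0$. Write $|x|$ for the Euclidean norm and $|u|_t^2=\sum_{s\le t}u_s^2$. A *system* is a causal map $P$ on signals with $P0=0$ and finite incremental gain

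$$\|P\|=\sup_{t,u,v}\frac{|Pu-Pv|_t}{|u-v|_t}. \tag{1}$$

An LTI system $G$ has an impulse response $g\in\ell_1$ and transfer function $G(z)=\sum_{j\ge0}g_jz^j$, where $z$ is the delay. For such a system $\|G\|=\max_{|z|=1}|G(z)|$, so that $|g|\le\|G\|\le\sum|g_j|$. The benchmark for a nominal model is

$$\gamma(P)=\inf_{G\ \mathrm{LTI}}\|P-G\|. \tag{2}$$

The data are a single record

$$y_t=(Pu)_t+e_t,\qquad t=1,\dots,n, \tag{3}$$

from a fixed system $P$. Two assumptions will be used.

(i) The $u_t$ are iid with law $\mu$, mean 0, variance 1 and fourth moment $m_4<\infty$.

(ii) The noise is independent of $u$, and $Ee_t^2\le\theta$ for all $t$, where $\theta>0$.

The unit variance is only a choice of scale. The noise may be coloured or deterministic.

Let $X\sim\mu$ and $h(x)=E[X1_{X>x}]\ge0$. By Fubini's theorem,

$$E[X\phi(X)]=\int h(x)\phi'(x)\,dx \tag{4}$$

for every $C^1$ function $\phi$ whose derivative grows at most linearly. If $h\,dx=\tau\,d\mu$ for some function $\tau$, then $\tau$ is the *Stein kernel* of $\mu$ (Stein, 1986). In that case put

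$$\kappa=\big(E\tau(X)^2\big)^{1/2}, \tag{5}$$

and otherwise put $\kappa=\infty$. Taking $\phi(x)=x$ gives $E\tau=1$. Hence $\kappa^2=1+\mathsf S^2$, where $\mathsf S^2=\operatorname{Var}\tau(X)$ is the squared Stein discrepancy (Ledoux *et al.*, 2015). Thus $\kappa\ge1$, and by Stein's characterization equality holds only for the normal law. A finitely supported law has $\kappa=\infty$.

Identity (4) expresses a regression coefficient as a weighted average of slopes. This is classical for Gaussian inputs (Gelb and Vander Velde, 1968), and the general weight is used by Yitzhaki (1996).

The following construction is needed twice. If $f:\mathbb R^D\to\mathbb R$ is 1-Lipschitz and $f(0)=0$, define

$$(P_fu)_t=D^{-1/2}f(u_t,\dots,u_{t-D+1}). \tag{6}$$

Each input sample lies in $D$ windows, so $\|P_f\|\le1$. It suffices to specify $f$ on a subset of $\mathbb R^D$, because a real 1-Lipschitz function on a subset has a 1-Lipschitz extension to the whole space (McShane, 1934). Finally, $\operatorname{sat}_T$ denotes clipping to $[-T,T]$.

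## 3. THE BAYESIAN ESTIMATE

### 3.1 The prior

The working model is $y=Su+e$, with $S$ LTI and independent $N(0,\theta)$ errors. Neither part of it is assumed to be true. As in McVinish *et al.* (2006), the first $K$ coefficients of $S$ are independent normal variables and the rest are zero. Here, however, $K\le n$ is deterministic and

$$s_j\sim N\Big(0,\ \frac\theta n\,\frac{K-j}{j+1}\Big),\qquad 0\le j<K. \tag{7}$$

For $0\le j,k<K$ put

$$R_{jk}=\frac1n\sum_{t\le n}u_{t-j}u_{t-k},\qquad r_j=\frac1n\sum_{t\le n}u_{t-j}y_t,\qquad \lambda_j=\frac{K-j}{K+1},$$

and let $\Lambda=\operatorname{diag}(\lambda_j)$. The posterior $\pi(\cdot\mid y,u)$ is normal with precision $(n/\theta)(R+\Lambda^{-1}-I)$. Its mean $\hat G$ has coefficients $\hat g=(R+\Lambda^{-1}-I)^{-1}r$.

The variances in (7) are chosen so that the $\lambda_j$ are $K/(K+1)$ times the Fejér weights $1-j/K$. Since the Fejér kernel is nonnegative, every polynomial $c(z)=\sum c_jz^j$ satisfies

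$$\Big\|\sum_{j<K}\lambda_jc_jz^j\Big\|\le\|c\|. \tag{8}$$

Under (i), each off-diagonal entry of $R$ has second moment at most $1/n$. The entry $R_{jj}$ has mean $1-j/n$ and variance at most $m_4/n$. Summing over the entries bounds the spectral norm:

$$E\|R-I\|^2\le2m_4K^2/n. \tag{9}$$

Suppose that $\|R-I\|\le1/2$. Then $|\hat g|\le2|r|$, and each posterior variance is at most $2\theta/n$. Also $\hat g-\Lambda r=-\Lambda(R-I)\hat g$. Consequently

$$\sum_j|\hat g_j-\lambda_jr_j|\le2\sqrt K\,\|R-I\|\,|r|,\qquad \int\|S-\hat G\|\,\pi(dS\mid y,u)\le K\sqrt{2\theta/n}. \tag{10}$$

### 3.2 Model error

The first step is a version, for general product measures, of the familiar variance bound for the Gaussian divergence. Write $\tau_s=\tau(u_s)$ and $T_sf=u_sf-\tau_s\partial_sf$.

**Lemma 1.** Assume (i) and $\kappa<\infty$. Let $V:\mathbb R^n\to\mathbb R^n$ be smooth and $M$-Lipschitz, with bounded second derivatives and $V(0)=0$. Then

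$$E\Big(\sum_{s\le n}T_sV_s(u)\Big)^2\le nM^2(12m_4+3\kappa^2).$$

PROOF. Applying (4) in the variable $u_s$ to a product $fw$ gives $E[(T_sf)w]=E[\tau_sf\,\partial_sw]$. For $s\ne t$ the operators $\partial_s$ and $T_t$ commute, so two applications give

$$E[T_sV_s\,T_tV_t]=E[\tau_sV_s\,T_t\partial_sV_t]=E[\tau_s\tau_t\,\partial_tV_s\,\partial_sV_t].$$

By Cauchy–Schwarz, the sum of these terms over $s\ne t$ is at most $\sum_sE[\tau_s^2|\nabla V_s|^2]\le n\kappa^2M^2$.

The diagonal terms satisfy $E(T_sV_s)^2\le2E[u_s^2V_s^2]+2\kappa^2M^2$. Let $u'$ be $u$ with $u_s$ replaced by an independent copy. From $|V_s(u)|\le|V_s(u')|+M|u_s-u_s'|$ it follows that

$$E[u_s^2V_s^2]\le2EV_s^2+2M^2(m_4+1).$$

Since $\sum_sEV_s^2\le nM^2$ and $m_4\ge1$, the diagonal terms total at most $nM^2(12m_4+2\kappa^2)$. ∎

Define

$$\kappa_n=\Big(\frac1n\sum_{s\le n}\tau_s^2\Big)^{1/2},\qquad b_K(G)=\sum_{j\ge0}\min\Big(1,\frac{j+1}{K+1}\Big)|g_j|.$$

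The number $\kappa_n$ can be computed from the input, and it equals 1 for Gaussian inputs.

**Theorem 2.** Assume (i), (ii) and $\kappa<\infty$, and take the prior (7). For each $\alpha\in(0,1)$ there is a constant $C$, depending only on $\mu$ and $\alpha$, with the following property. Let $n\ge CK^2$, let $P$ be any system and let $G$ be any LTI system. Put $M=\|G\|+\|P-G\|+\sqrt\theta$. With probability at least $1-\alpha$,

$$\int\|S-G\|\,\pi(dS\mid y,u)\le\kappa_n\|P-G\|+b_K(G)+CM\sqrt{K^3/n}. \tag{11}$$

In particular, if $K\to\infty$ and $K^3/n\to0$, then for every system $P$

$$\|P-\hat G\|\le\int\|P-S\|\,\pi(dS\mid y,u)\le(1+\kappa)\,\gamma(P)+o_p(1). \tag{12}$$

PROOF. Put $\Delta=P-G$ and $\gamma=\|\Delta\|$, and regard $\Delta$ as a map of $\mathbb R^n$. With $Z\sim N(0,I_n)$ define

$$\tilde\Delta(u)=E_Z\big[\Delta(u+Z/\sqrt n)-\Delta(Z/\sqrt n)\big].$$

This map is causal, smooth and $\gamma$-Lipschitz, and has bounded second derivatives. It vanishes at 0 and satisfies $|\tilde\Delta(u)-\Delta(u)|\le2\gamma$. Its Jacobian $J$ at the realized input is lower triangular, with spectral norm at most $\gamma$.

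For $0\le j<n$ put $c_j=n^{-1}\sum_{s\le n-j}J_{s+j,s}\tau_s$. Because $J$ is lower triangular, on $|z|=1$

$$|c(z)|=\frac1n\Big|\sum_{t,s\le n}z^tJ_{ts}\,\tau_sz^{-s}\Big|\le\frac1n\cdot\sqrt n\cdot\gamma\cdot\sqrt n\,\kappa_n=\kappa_n\gamma. \tag{13}$$

This holds for each realization, so no concentration of $J$ is needed.

Now fix $j<K$. Let $V_s=(Gu+\tilde\Delta u)_{s+j}$ for $s\le n-j$, and $V_s=0$ otherwise. Then $r_j=g_j+c_j+\zeta_j$, where

$$\zeta_j=\frac1n\sum_sT_sV_s+g_j\Big(\frac1n\sum_s\tau_s-1\Big)+\frac1n\sum_su_s(\Delta u-\tilde\Delta u)_{s+j}+\frac1n\sum_su_se_{s+j}$$

and the sums run over $s\le n-j$. Using Lemma 1 for the first term, the second moments of the four terms are at most

$$\frac{M^2(12m_4+3\kappa^2)}n,\qquad M^2\Big(\frac{\kappa^2}n+\frac{K^2}{n^2}\Big),\qquad\frac{4\gamma^2}n,\qquad\frac\theta n.$$

By these bounds, (9), the identity $E\kappa_n^2=\kappa^2$ and Markov's inequality, there is $C_1=C_1(\mu,\alpha)$ such that, for $n\ge K^2$ and with probability at least $1-\alpha$,

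$$|\zeta|\le C_1M\sqrt{K/n},\qquad\|R-I\|\le C_1K/\sqrt n,\qquad\kappa_n\le C_1.$$

Take $C\ge\max(1,4C_1^2)$, so that (10) applies on this event. There also $|r|\le\|G\|+\kappa_n\gamma+|\zeta|\le(1+2C_1)M$. By (8), (10) and (13),

$$\|\hat G-G\|\le\kappa_n\gamma+b_K(G)+\sqrt K|\zeta|+2\sqrt K\,\|R-I\|\,|r|.$$

Adding the second bound in (10) and enlarging $C$ proves (11).

For (12), choose $G$ with $\|P-G\|$ as close to $\gamma(P)$ as desired. Dominated convergence gives $b_K(G)\to0$, and the law of large numbers gives $\kappa_n\to\kappa$. The triangle and Jensen inequalities finish the proof. ∎

**Remark 3.** By (10) the posterior spread tends to zero, although no LTI model is closer to $P$ than $\gamma(P)$. Credible bands therefore omit the nonlinear and time-varying error altogether. Given a prior bound $\gamma(P)\le\gamma$, (12) shows that $(1+\kappa)\gamma+\epsilon$ is an asymptotically valid error radius for any $\epsilon>0$, and the incremental small gain theorem can be applied with it. The estimate itself does not use $\gamma$.

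### 3.3 Sharpness

The constant $\kappa$ entered (13) through Cauchy–Schwarz. It is nevertheless the right constant for every input law, even among time-invariant systems of finite memory.

**Theorem 4.** Assume (i) and (ii), with $\kappa=\infty$ allowed. Take the prior (7) with $K\to\infty$ and $K^3/n\to0$. For every $0<k<\kappa$ there is a time-invariant system $P$ of finite memory such that $\gamma(P)\le\|P\|\le1$ and

$$\Pr\big(\|P-\hat G\|>1+k\big)\to1.$$

PROOF. There is $\psi\in C_c^\infty(\mathbb R)$ with $E\psi(X)^2<1$ and $\int h\psi>k$. Otherwise homogeneity gives $|\int h\psi|\le k\|\psi\|_{L_2(\mu)}$ for all $\psi\in C_c^\infty$. The Riesz representation theorem then gives $\tau$ with $h\,dx=\tau\,d\mu$ and $\|\tau\|_{L_2(\mu)}\le k$, contrary to $k<\kappa$. (Courtade *et al.* (2019) construct Stein kernels by such a duality.)

Let $\phi$ be the primitive of $\psi$ with $E\phi(X)=0$, and note that it is bounded. Choose $\rho\in(0,1)$ with $\rho^2>E\psi(X)^2$. On $\mathbb R^D$ put $a=D^{-1/2}(1,\dots,1)$ and

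$$W(x)=D^{-1/2}\sum_j\phi(x_j),\qquad A=\big\{x:\ |W(x)|\le D^{1/4},\ |\nabla W(x)|\le\rho,\ |x|\ge\sqrt D/2\big\}.$$

Let $\mathbf X=(X_0,\dots,X_{D-1})$ have iid coordinates with law $\mu$. Apply Hoeffding's inequality to $\phi(X_j)$, to $\psi(X_j)^2$, and to a truncation of $X_j^2$ with mean above $1/2$. This gives $\Pr(\mathbf X\notin A)=O(e^{-c\sqrt D})$ for some $c>0$.

For large $D$ the function $W$ is 1-Lipschitz on $A$. Indeed, let $x,x'\in A$. If $|x-x'|\ge2D^{1/4}$, the bound on $|W|$ suffices. If not, Taylor's theorem gives

$$|W(x)-W(x')|\le\rho|x-x'|+\frac{\sup|\psi'|}{2\sqrt D}|x-x'|^2\le\big(\rho+D^{-1/4}\sup|\psi'|\big)|x-x'|.$$

Set $f=W$ on $A$ and $f(x)=-\langle a,x\rangle$ on the closed unit ball. For large $D$ these two sets are at distance at least $\sqrt D/2-1\ge D^{1/4}+1$, so $f$ is 1-Lipschitz on their union. Extend $f$ to $\mathbb R^D$ and clip it to $[-D^{1/4},D^{1/4}]$. As $|f-W|=O(\sqrt D)$ everywhere, Cauchy–Schwarz and (4) give

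$$E[\langle a,\mathbf X\rangle f(\mathbf X)]=E[X\phi(X)]+O\big(\sqrt D\,e^{-c\sqrt D/2}\big)>k \tag{14}$$

for large $D$. Fix such a $D$ and take $P=P_f$. A step input of height $D^{-1/2}$ produces the steady output $-D^{-1/2}$. Therefore every LTI system $F$ satisfies

$$\|P-F\|\ge|1+F(1)|. \tag{15}$$

It remains to find the limit of $\hat G$. Let $B$ have coefficients $\beta_j=D^{-1/2}E[X_jf(\mathbf X)]$ for $j<D$ and zero afterwards. By (14), $B(1)>k$. The terms $u_{t-j}(Pu)_t$ have uniformly bounded second moments. For fixed $j$, each shares input samples with at most $(D+1)^2$ of the others, and all but at most $D$ of them have mean $\beta_j$. With (ii) this gives $E|r-\beta|^2=O(K/n)$. Since $\lambda_j\to1$ for each $j$, (9) and (10) yield $\|\hat G-B\|\to0$ in probability. Now apply (15). ∎

**Remark 5.** The last paragraph applies to any time-invariant system of finite memory, and $B$ is then its best linear approximation in mean square. Thus $\|P-B\|\le(1+\kappa)\gamma(P)$ for these systems when $\kappa<\infty$, and the constant is sharp. The argument also covers $\Lambda=I$, which is least squares. The factor is therefore a property of the input law and is not produced by the prior (7).

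### 3.4 Decision theory

Let $F_\xi$, $\xi\in\Xi$, be any family of LTI nominal models, and take the loss $\|S-F_\xi\|$. Let $\hat\xi$ minimize, to within $1/n$, the posterior expected loss

$$\rho(\xi)=\int\|S-F_\xi\|\,\pi(dS\mid y,u).$$

If the family contains $\hat G$, symmetry of the posterior makes $\hat G$ a minimizer. For a general family the factor is as follows.

**Corollary 6.** Under the assumptions of (12),

$$\|P-F_{\hat\xi}\|\le(1+2\kappa)\inf_\xi\|P-F_\xi\|+o_p(1).$$

No smaller constant is valid for all systems and families.

PROOF. For fixed $\xi$,

$$\|F_{\hat\xi}-F_\xi\|\le\rho(\hat\xi)+\rho(\xi)\le2\rho(\xi)+1/n.$$

Apply (11) with $G=F_\xi$ and use the triangle inequality.

For sharpness, take $P$ and $B$ from the proof of Theorem 4 and the family $\{0,cB\}$ with $1<c<2$. The two expected losses tend to $\|B\|$ and $(c-1)\|B\|$, so $cB$ is selected with probability tending to one. By (15) its error is at least $1+ck$, while the error of the model $0$ is at most 1. ∎

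### 3.5 Other procedures

A *procedure* chooses each $u_t$ from the past data and its own randomness, and returns a model $\hat F$ after $n$ steps. The bound (11) is uniform over all perturbations $P-G$ of a given size. In this uniform sense no procedure improves on the posterior mean with Gaussian input.

**Theorem 7.** Let the noise be iid $N(0,\theta)$. Fix $n$, an LTI system $G$, and $\gamma,\epsilon>0$. There are two time-invariant systems $P_\pm$ with $\|P_\pm-(G\pm\gamma)\|\le\gamma$ such that every procedure, on one of them, has error at least $2\gamma$ with probability at least $1/2-\epsilon$.

PROOF. Take $P_\pm=G\pm2\gamma\operatorname{sat}_\eta$. The function $2\operatorname{sat}_\eta(x)-x$ is 1-Lipschitz, which gives the stated bound. Also $\|P_+-P_-\|=4\gamma$, so no model is at distance less than $2\gamma$ from both systems.

For any input the two outputs differ by at most $4\gamma\eta$ at each time. By the chain rule, the Kullback–Leibler divergence between the two laws of the data is at most $8n\gamma^2\eta^2/\theta$. For small $\eta$, Pinsker's inequality makes their total variation distance at most $2\epsilon$. ∎

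For inputs with finitely many levels, Theorem 4 says that the Bayesian factor is infinite. Changing the estimator does not repair this.

**Theorem 8.** Assume (i) and (ii), with $\mu$ finitely supported. There is $c=c(\mu)>0$ with the following property. For all $D,n\ge2$ there are two time-invariant systems $P_\pm$ of memory $D$, with $\gamma(P_\pm)\le1$, such that every estimator, on one of them, has error at least

$$c\,(D/\log n)^{1/4}-1$$

with probability at least $1/4$.

PROOF. Let $\mathcal A$ be the support of $\mu$ together with 0. Let $\ell$ be its smallest gap and $b$ its largest modulus. Put

$$T=b\sqrt{2\log(4n)},\qquad L=\big(\ell\sqrt D/(2T)\big)^{1/2}.$$

With $a=D^{-1/2}(1,\dots,1)$, define $f(x)=L\operatorname{sat}_T\langle a,x\rangle$ on $\mathcal A^D$. On this set $|x_j-x_j'|\le(x_j-x_j')^2/\ell$. Bounding a minimum by a geometric mean gives

$$|f(x)-f(x')|\le L\min\Big(\frac{|x-x'|^2}{\ell\sqrt D},\,2T\Big)\le|x-x'|.$$

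Extend $f$ to $\mathbb R^D$. Let $G(z)=(L/D)\sum_{j<D}z^j$ and $P_\pm=\pm(G-P_f)$. Then $\gamma(P_\pm)\le1$ and $\|P_+-P_-\|\ge2(L-1)$.

By Hoeffding's inequality, with probability at least $1/2$ all $n$ input windows $x$ satisfy $|\langle a,x\rangle|\le T$. On this event both systems give zero output throughout the record. The estimate is then the same for both, and it is at distance at least $L-1$ from one of them. ∎

## 4. COMPARISON WITH SM

Fix $0<\delta\le\gamma$. Following Kosut *et al.* (1992), describe the system by a parametric part and a gain-bounded perturbation:

$$\mathcal H=\{G+\Delta:\ G\text{ LTI},\ g_j=0\text{ for }j\ge d,\ \|\Delta\|\le\gamma\}.$$

The feasible set $FSS$ consists of those $P\in\mathcal H$ with $|y_t-(Pu)_t|<\delta$ for all $t\le n$. The error bound of the best LTI nominal model is

$$\operatorname{rad}(u,y)=\inf_{F\ \mathrm{LTI}}\ \sup_{P\in FSS}\|P-F\|.$$

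With the best input of energy at most $n$, the bound that SM can guarantee is

$$\mathcal R(n,d)=\inf_{|u|_n^2\le n}\ \sup_{y:\,FSS\ne\emptyset}\operatorname{rad}(u,y). \tag{16}$$

This quantity is nonincreasing in $n$.

Poolla *et al.* (1994) proved that a lower triangular matrix of norm at most $\gamma$ maps $u\in\mathbb R^n$ to $v\in\mathbb R^n$ if and only if $|v|_t\le\gamma|u|_t$ for all $t\le n$. Call a filter $G$ of length $d$ *unfalsified* if $|y_t-(Gu)_t-v_t|<\delta$ for all $t\le n$ and some such $v$.

Let $G$ be unfalsified and let $H$ be LTI with $\|H\|\le\gamma$. Form a block diagonal perturbation that applies the interpolating matrix to the first $n$ samples and $H$ to the later samples. This gives a member of $FSS$ that acts as $G+H$ on inputs starting after time $n$. Conversely, each member of $FSS$ is within $\gamma$ of an unfalsified filter. Hence

$$\inf_F\sup_{G,H}\|G+H-F\|\le\operatorname{rad}(u,y)\le\gamma+\sup_{G,G'}\|G-G'\|, \tag{17}$$

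where $G$ and $G'$ range over the unfalsified filters.

The next lemma gives a family of filters that have a common nonlinear centre but no good LTI centre. The nonlinear centre is an adaptive predictor of the next input sample. Its analysis uses the energy inequality behind the $H_\infty$ optimality of the LMS algorithm (Hassibi *et al.*, 1996), with projection and decreasing steps as in Zinkevich (2003).

**Lemma 9.** For every $\epsilon\in(0,1)$ there are finite impulse response filters $G_1,\dots,G_m$ with $\|G_k\|\le2$, and a causal map $N$, such that

(a) $|Nu-G_ku|_t\le|u|_t$ for all $u$, $t$ and $k$;

(b) for every LTI system $F$, at least $(1-\epsilon)m$ indices $k$ satisfy $\|\tfrac32G_k-F\|\ge3-\epsilon$.

PROOF. Choose $\eta\in(0,1)$ so that $\beta=\sqrt{1+15\eta}$ satisfies $3/\beta\ge3-\epsilon/2$. With $a=1/(1+\eta)$, consider the function

$$(1+\eta)\,\frac{a-w}{1-aw}.$$

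It has modulus $1+\eta$ on the unit circle, equals 1 at $w=0$, and equals $-(1+\eta)$ at $w=1$. A Fejér mean of high degree is therefore a real polynomial $p$ with $p(0)=1$, $\|p\|\le1+\eta$ and $p(1)<-1$.

Write $q=1-p=\sum_{l\ge1}q_lw^l$. Then $q(1)>2$, and Parseval's identity gives $\sum q_l^2\le(1+\eta)^2-1\le3\eta$. For $k=1,\dots,m$, with $m$ chosen below, set

$$Q_k(z)=q(z^k)/z.$$

These filters are causal. Let $d$ be a common length for them.

*The predictor.* Put $x_t=(u_t,\dots,u_{t-d+1})$ and $s_t=|u|_t^2$. Let $\Pi$ be the projection of $\mathbb R^d$ onto the ball of radius $\sqrt{3\eta}$. Starting from $w_1=0$, define

$$(N_0u)_t=\langle w_t,x_t\rangle,\qquad w_{t+1}=\Pi\Big(w_t+\frac{u_{t+1}-\langle w_t,x_t\rangle}{s_t}\,x_t\Big),$$

with $w_{t+1}=w_t$ when $s_t=0$. The vector $w_t$ depends only on $u_1,\dots,u_t$, so $N_0$ is causal.

Let $g$ be the impulse response of $Q_k$, which lies in the ball. Put

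$$a_t=\langle g-w_t,x_t\rangle,\qquad b_t=u_{t+1}-\langle g,x_t\rangle,\qquad D_t=|g-w_t|^2\le12\eta.$$

Projection does not increase the distance to $g$, and $|x_t|^2\le s_t$. Hence

$$s_tD_{t+1}\le s_tD_t-2a_t(a_t+b_t)+(a_t+b_t)^2=s_tD_t+b_t^2-a_t^2.$$

This also holds when $s_t=0$, since then $a_t=0$. As $s_t$ is nondecreasing, summation by parts gives

$$\sum_{t\le T}a_t^2\le\sum_{t\le T}b_t^2+12\eta s_T.$$

The left side does not depend on inputs after time $T$, so these may be set to zero. Now $b_t$ is the output at time $t+1$ of the filter $1-zQ_k(z)=p(z^k)$. Therefore $\sum_{t\le T}b_t^2\le(1+\eta)^2s_T$, and so $|N_0u-Q_ku|_T\le\beta|u|_T$.

Set $N=N_0/\beta$ and $G_k=Q_k/\beta$. Then (a) holds, and $\|G_k\|\le(2+\eta)/\beta\le2$.

*LTI centres.* Choose $J$ with $\sum_{1\le l<J}(1-l/J)q_l\ge2$. On the unit circle the function $\sum_{|l|<J}(1-|l|/J)z^{kl}$ is nonnegative and has mean 1. Integrating it against $z(\frac32G_k-F)(z)$ gives

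$$\|\tfrac32G_k-F\|\ge\frac3\beta-\sum_{1\le l<J}|f_{kl-1}|. \tag{18}$$

If $\|F\|>6$, then (b) follows from $\|G_k\|\le2$. Otherwise $|f|\le6$, and by Cauchy–Schwarz the sums in (18) total at most $6J\sqrt m$ over $k\le m$. At most $12J\sqrt m/\epsilon$ of them can exceed $\epsilon/2$. This number is below $\epsilon m$ when $m$ is large. ∎

**Theorem 10.** Let $0<\delta\le\gamma$.

(a) $\displaystyle\lim_{d\to\infty}\lim_{n\to\infty}\mathcal R(n,d)=3\gamma$.

(b) For $d\ge3$ and $L=\lceil\log_2(2n\gamma^2/\delta^2)\rceil$,

$$\mathcal R(n,d)\ge\gamma\Big(1+\tfrac14\sqrt{d/L}\Big).$$

For $n\ge2^{14}d^4$ and an absolute constant $C$,

$$\mathcal R(n,d)\le C\gamma\big(1+\sqrt{d/\log n}\big).$$

PROOF. *Lower bound in (a).* Let $d$ be at least the length of the filters in Lemma 9. For any $u$, take $y=\gamma Nu$. Every $\gamma G_k$ is then unfalsified. Using $H=\gamma G_k/2$ in (17) gives $\mathcal R(n,d)\ge(3-\epsilon)\gamma$ for all $n$.

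*Lower bound in (b).* For $1\le k<d/2$, let $H_k$ have coefficients $(2/d)\cos(2\pi kj/d)$, $0\le j<d$. There are at least $d/4$ such filters. Each has $\|H_k\|\ge1$ and an impulse response of Euclidean norm $\sqrt{2/d}$. Parseval's identity for the discrete Fourier transform gives $\sum_k|H_k(z)|^2\le2$ on the circle. Hence

$$\sum_k|H_ku|_t^2\le2|u|_t^2. \tag{19}$$

Fix $u$ and put $A=\frac14\sqrt{d/L}$. Call $k$ *exposed* at a time $t\le n$ if $|u|_t>\delta/\gamma$ and $A|H_ku|_t>|u|_t$.

Cover $(\delta^2/\gamma^2,n]$ by at most $L$ intervals of the form $(x,2x]$. For an interval visited by $|u|_t^2$, let $t^*\le n$ be the last time of a visit. Any $k$ exposed during these visits satisfies $A^2|H_ku|_{t^*}^2>|u|_{t^*}^2/2$. By (19) there are fewer than $4A^2$ such indices. In all, fewer than $4A^2L=d/4$ indices are exposed, so some $k$ is never exposed.

For this $k$ take $y=0$ and $G=\pm\gamma AH_k$. Put $v_t=-(Gu)_t$ at times when $|Gu|_t\le\gamma|u|_t$, and $v_t=0$ at other times. Considering the last time of the first kind up to $t$ shows that $|v|_t\le\gamma|u|_t$. At the other times $|u|_t\le\delta/\gamma$, so

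$$|(Gu)_t|\le\gamma A\sqrt{2/d}\,|u|_t<\delta.$$

Both signs of $G$ are thus unfalsified. Taking $H=\pm\gamma H_k/\|H_k\|$ in (17) gives $\operatorname{rad}(u,0)\ge\gamma(A+1)$.

*Upper bounds.* Take integers $m\ge4d$ and $p,J\ge1$. Divide the frequencies $\omega_k=\pi(k-\frac12)/m$, $1\le k\le m$, into $J$ groups of size at most $\nu=\lceil m/J\rceil$. The experiment has $J$ stages, each of length $T=4m(p+1)$, followed by zeros. In stage $l$ the input is

$$u_t=(p+1)^{l/2}\sum_{k\in\text{group }l}\cos\omega_kt.$$

These sinusoids are orthogonal over their common period $4m$. Thus

$$|u|_{lT}^2\le\frac{\nu T(p+1)^{l+1}}{2p},$$

and the input is admissible whenever $n\ge\nu T(p+1)^J$.

Let $Q$ be the difference of two unfalsified filters. Then $|Qu|_{lT}\le2\gamma|u|_{lT}+2\delta\sqrt{lT}$. During the last $p$ periods of stage $l$ the output $Qu$ is in steady state. For $k$ in group $l$ it follows that

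$$|Qu|_{lT}^2\ge2mp\,(p+1)^l\,|Q(e^{i\omega_k})|^2.$$

Combining these bounds with $l\le(p+1)^{l-1}$ gives

$$|Q(e^{i\omega_k})|\le2\gamma\sqrt\nu\,(1+1/p)+2\delta\sqrt{2/p}.$$

Every frequency is within $\pi/(2m)$ of some $\pm\omega_k$. Bernstein's inequality $\|Q'\|\le d\|Q\|$ and (17) now yield

$$\mathcal R(n,d)\le\gamma+\frac{2\gamma\sqrt\nu\,(1+1/p)+2\delta\sqrt{2/p}}{1-\pi d/(2m)}.$$

Taking $J=m$ and letting $m,p\to\infty$ shows that $\lim_n\mathcal R(n,d)\le3\gamma$, which completes (a). For (b), take $m=4d$, $p=1$ and $J=\lfloor\frac12\log_2n\rfloor$. This choice is admissible because $\nu T2^J\le128d^2\sqrt n\le n$. ∎

The lower bounds use only linear time-varying perturbations, and filters with $\|G\|\le2\gamma\sqrt d$. For such filters $b_K(G)\le2\gamma d^2/K$. With Gaussian input, noise independent of it, and a fixed confidence level, (11) therefore gives error $(2+\epsilon)\gamma$ from a record polynomial in $d$ and $1/\epsilon$. SM does worse because its bound must also cover systems matched to the particular input realization. Exponential experiment length is known for a different problem, worst-case $\ell_1$ identification under bounded noise (Dahleh *et al.*, 1993; Poolla and Tikku, 1994).

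Lemma 9 also shows that the factor 2 is lost if incremental gain is replaced by the ordinary gain $\|P\|_0=\sup_{t,u}|Pu|_t/|u|_t$.

**Corollary 11.** Fix $n$, $\epsilon\in(0,1)$, a noise law, and a procedure that returns an LTI model $\hat F$. There is a causal map $P$, within ordinary gain 1 of an LTI system, for which $\|P-\hat F\|_0\ge3-\epsilon$ with probability at least $1-\epsilon$.

PROOF. Let $P_ku$ equal $Nu$ up to time $n$, and $G_ku+\frac12G_k(u1_{t>n})$ afterwards. By Lemma 9, $\|P_k-G_k\|_0\le1$. On inputs starting after time $n$, the map $P_k$ acts as $\frac32G_k$. The law of $\hat F$ does not depend on $k$, so averaging Lemma 9(b) over $k$ gives the claim. ∎

A gap between the factors 2 and 3 also occurs in density estimation (Bousquet *et al.*, 2019). Here it comes from causality: the filters $Q_k$ are all within $1+\eta$ of the one-step advance $1/z$, which no causal LTI model can imitate.

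## 5. EXAMPLE

Actuators limit the input amplitude, so bounded input laws are of particular interest. Consider the density proportional to $(c^2-x^2)^{a-1}$ on $[-c,c]$, where $a>0$ and $c^2=2a+1$. It has unit variance, and $c$ is its crest factor. Direct integration gives $\tau(x)=(c^2-x^2)/(2a)$ and

$$\kappa^2=1+\frac2{(c^2-1)(c^2+2)}. \tag{20}$$

Theorems 2 and 4 and Corollary 6 then give the following sharp factors.

| Input law | Crest factor | Posterior mean, $1+\kappa$ | Arbitrary nominal family, $1+2\kappa$ |
|---|---|---|---|
| Symmetric binary | $1$ | $\infty$ | $\infty$ |
| Arcsine | $\sqrt2$ | 2.225 | 3.449 |
| Uniform | $\sqrt3$ | 2.095 | 3.191 |
| $a=4$ | $3$ | 2.011 | 3.023 |
| Gaussian | $\infty$ | 2 | 3 |

The uniform input in the example of McVinish *et al.* (2006) has factor $1+\sqrt{6/5}$, within five per cent of the optimum. The binary input delivers the most power for a given amplitude, but has no finite factor. All five inputs have the same spectrum, so a design criterion based on second-order properties cannot distinguish between them.

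## 6. CONCLUSION

For systems of finite incremental gain, under assumptions (i) and (ii) and with the prior (7), Bayesian linear identification loses asymptotically the sharp factor $1+\kappa$ against the best LTI model. Gaussian excitation attains the minimax value 2. The limiting factor for SM with an LTI nominal model is 3, and approaching it takes exponential input energy.

Several matters are not settled here. The remainder in (11) is not claimed to be optimal, and priors with random length have not been analysed. For smooth non-Gaussian inputs, other estimators may improve on $1+\kappa$. Dependent inputs, closed-loop data and losses based on the gap metric also remain to be studied.
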